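# From strong pointwise to strong uniform laws of large numbers

Claude

*Autonomous unpublished manuscript*

### Necessary and sufficient conditions for dominated, stochastically continuous summands

The generic uniform law of large numbers of Pötscher and Prucha (1994) turns weak pointwise laws into a weak uniform law, but needs strong laws for local suprema and infima to reach an almost sure conclusion. We determine when strong pointwise laws are enough. The summands and the marginal distributions may vary with time. Apart from measurability, we assume a Cesàro uniformly integrable envelope, and continuity in probability on a σ-compact set of parameters at which the pointwise laws are imposed. The implication then holds for every process with the given marginals if and only if the marginals pass a series test. Otherwise it fails for a β-mixing process. For bounded summands that also meet the conditions of Pötscher and Prucha, we obtain the exact test for each sufficiently regular mixing rate. For a time-invariant summand and a convex class of marginals, the test reduces to a deterministic equicontinuity-type condition. This condition fails, for example, for the probit link with identically distributed standard normal regressors.

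*Key words:* Strong uniform laws of large numbers; Equicontinuity; Heterogeneous processes; Mixing

## 1. Introduction

Generic uniform laws of large numbers (ULLNs) separate the treatment of the parameter from the treatment of dependence. They restrict only the summands and the marginal distributions of the data, and let the joint distribution enter through ordinary laws of large numbers. Results of this type are due to Andrews (1987, 1992), Newey (1991), and Pötscher and Prucha (1989, 1994). We refer to the last paper as PP.

Theorem 4.5 of PP assumes a totally bounded parameter space, a domination condition, and an equicontinuity condition on sets that carry most of the averaged marginal distributions. It yields three implications. Weak pointwise laws give a weak ULLN, weak local laws give a weak ULLN, and strong local laws give a strong ULLN. (Local laws concern suprema and infima over small balls.) The fourth implication, from strong pointwise laws to a strong ULLN, is missing. PP point to this gap in their sections 4.2 and 4.3, where a Lipschitz condition is the only simple remedy they find. The almost sure results of Andrews (1992) likewise require additional almost sure information, such as strong stochastic equicontinuity or strong laws for suprema.

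In this paper we find the exact range of validity of the fourth implication. We work under the domination condition of PP and the measurability and continuity conditions of section 2.1.

Theorem 3.1 treats arbitrary sequences of summands and marginals, and shows that the implication holds for all joint distributions if and only if a series test is passed. Theorem 3.2 gives the corresponding test for a prescribed regular mixing rate, when the summands are bounded and first-moment equicontinuous on a totally bounded space. Theorem 4.1 treats a time-invariant summand and a convex class of marginals. There the test becomes a deterministic condition, which we call linear equicontinuity. We evaluate this condition for two classes of econometric functions. The hypotheses of PP turn out to be insufficient, even for identically distributed β-mixing data and analytic summands.

Several related results should be distinguished from ours. Van Handel (2013), extending Adams and Nobel (2010), characterizes the bounded separable classes on which almost sure convergence of random measures is automatically uniform. He assumes convergence on every measurable set to a fixed limit. We assume laws only for members of the family itself, and the marginals need not converge. Bickel and Millar (1992) give sufficient conditions for passing from simple to uniform convergence of nonrandom measures. Pólya's theorem, Lévy's continuity theorem, and the convexity lemma [see Pollard (1991)] cover particular families. That exceptional sets depending on the test functional matter is known in Banach space theory; see Dilworth and Girardi (2001) and Janson and Kaijser (2015).

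The proofs borrow some classical ideas. Series tests over dyadic blocks go back to Prokhorov (1950). A single dominating measure is extracted by separation, as in Pietsch (1967). Majorization by linear combinations of test functions is the basic device of Korovkin theory; see Bauer (1973). Lemma A.2 uses the Banach–Saks averaging argument.

Section 2 introduces the assumptions and the two conditions. Section 3 deals with heterogeneous processes and section 4 with time-invariant summands. Section 5 collects counterexamples. All results are proved in the appendix.

## 2. Assumptions and equicontinuity-type concepts

### 2.1. Notation and maintained assumptions

Let $(\Theta,\rho)$ be a separable metric space, $\Theta_0$ a nonempty Borel subset, and $Z$ a measurable space. We are given functions $s_t:Z\times\Theta\to\mathbb R$ and probability measures $P_t$ on $Z$, $t\ge1$. A process $(z_t)$, defined on any probability space, is *admissible* if each $z_t$ has law $P_t$. We write $Pf=\int f\,dP$, $a\wedge b=\min(a,b)$, and $\|h\|=\sup_{\theta\in\Theta}|h(\theta)|$. Measures on $\Theta_0$ are Borel measures.

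The first assumption is maintained throughout.

**Assumption 2.1.** Each $s_t$ is jointly measurable. There is a countable set $\Theta_1\subseteq\Theta$ such that every $\theta$ is the limit of a sequence $\theta_k\in\Theta_1$ with $s_t(z,\theta_k)\to s_t(z,\theta)$ for all $t$ and $z$. The envelope $d_t(z)=\|s_t(z,\cdot)\|$ is finite and $P_t$-integrable.

The second is used only to prove necessity.

**Assumption 2.2.** (a) $\limsup_n n^{-1}\sum_{t=1}^nP_t\big(d_t\mathbf 1(d_t>K)\big)\to0$ as $K\to\infty$.

(b) $\Theta_0$ is the union of nonempty compact sets $T_1\subseteq T_2\subseteq\cdots$, and for all $t$ and $k$ the restriction of $\theta\mapsto s_t(\cdot,\theta)$ to $T_k$ is continuous in $P_t$-probability.

*Remark 2.1.* (i) A set $\Theta_1$ exists whenever the $s_t(z,\cdot)$ are continuous. It makes all suprema below measurable.

(ii) Assumption 2.2(a) is condition (4.4) of PP with $p=1$. Assumption 2.2(b) is void if $\Theta_0$ is countable, and it holds if $\Theta_0=\Theta$ is compact and the $s_t(z,\cdot)$ are continuous. In general it is an addition to the hypotheses of PP, whose equicontinuity condition is only asymptotic. We do not require continuous paths or a totally bounded $\Theta$.

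Put
$$X_t(z,\theta)=s_t(z,\theta)-P_ts_t(\cdot,\theta),\qquad R_n(\theta)=n^{-1}\sum_{t=1}^nX_t(z_t,\theta).$$
A process satisfies the *strong pointwise laws* if $R_n(\theta)\to0$ a.s. for each $\theta\in\Theta_0$, where the null set may depend on $\theta$. It satisfies the *strong ULLN* if $\|R_n\|\to0$ a.s. A class of processes has the *transfer property* if every member that satisfies the strong pointwise laws also satisfies the strong ULLN.

Total variation distance means the largest difference in probability over all events. The mixing coefficient $\beta(m)$ is the supremum over $t$ of the total variation distance between the law of $\big((z_i)_{i\le t},(z_i)_{i\ge t+m}\big)$ and the product of its two marginals. A process is β-mixing if $\beta(m)\to0$.

### 2.2. The series condition and linear equicontinuity

For $j\ge0$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$, and define on $Z^{I_j}$
$$M_j(\theta)=2^{-j}\max_{m\in I_j}\Big|\sum_{t=2^j}^mX_t(z_t,\theta)\Big|.$$
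For $j\ge1$ and $n\in I_j$ we have
$$|R_n(\theta)|\le\sum_{i\le j}2^{i-j}M_i(\theta),\qquad M_j(\theta)\le3\max_{2^j-1\le m<2^{j+1}}|R_m(\theta)|.\tag{2.1}$$
Thus $R_n\to0$ at a point, or uniformly, if and only if $M_j\to0$ in the same sense.

For $\varepsilon,\eta>0$ and a probability measure $\lambda$ on $\Theta_0$, put
$$B_j(\varepsilon,\lambda,\eta)=\Big\{\|M_j\|>\varepsilon,\ \int(M_j\wedge1)\,d\lambda<\eta\Big\},$$
$$c_j(\varepsilon,\lambda,\eta)=\sup_\pi\pi\big(B_j(\varepsilon,\lambda,\eta)\big),$$
where $\pi$ ranges over all laws on $Z^{I_j}$ with marginals $P_t$, $t\in I_j$. So $c_j$ is the largest probability that the marginals allow for a deviation which is large somewhere but hardly visible to $\lambda$.

**Definition 2.1.** The sequence $(s_t,P_t)$ satisfies the *series condition* iff for every $\varepsilon>0$ there are a probability measure $\lambda$ on $\Theta_0$ and an $\eta>0$ with
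$$\sum_jc_j(\varepsilon,\lambda,\eta)<\infty.$$

For the second definition let $s_t\equiv s$, let $\mathcal P$ be a set of laws under which the envelope $d$ is integrable, and write $s_P(z,\theta)=s(z,\theta)-Ps(\cdot,\theta)$.

**Definition 2.2.** The function $s$ is *linearly equicontinuous* (LEC) over $\mathcal P$ iff for every $\varepsilon>0$ there are finite signed measures $w_1,\dots,w_N$ on $\Theta_0$ with the following property. For each $P\in\mathcal P$, $\theta\in\Theta$ and $\sigma\in\{-1,1\}$, some $a\in[-1,1]^N$ satisfies
$$\sigma s_P(z,\theta)\le\varepsilon+\sum_{i=1}^Na_i\int s_P(z,\vartheta)\,w_i(d\vartheta)\quad\text{for $P$-almost all }z.\tag{2.2}$$

*Remark 2.2.* (i) Suppose $\Theta$ is totally bounded, $\Theta_0$ is dense, and the family $\{s(z,\cdot):z\in Z\}$ is uniformly equicontinuous. Then (2.2) holds with point masses on a finite net and a single nonzero $a_i$. Linear equicontinuity replaces this comparison with one nearby parameter value by a one-sided comparison with a linear functional of the whole path.

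(ii) Define
$$\mathcal H=\{(Q-P)s:\ P\in\mathcal P,\ Q\text{ a law with }Q\le CP\text{ for some }C<\infty\},$$
a set of bounded Borel functions on $\Theta$. Integrating (2.2) with respect to $Q$ gives
$$\|h\|\le\varepsilon+\sum_{i=1}^N\Big|\int h\,dw_i\Big|\quad\text{for all }h\in\mathcal H.\tag{2.3}$$
In particular, LEC fails if $\mathcal H$ contains a uniformly bounded sequence that tends to zero pointwise on $\Theta_0$ but not uniformly on $\Theta$.

## 3. Strong uniform laws for heterogeneous processes

We can now state the main result.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2 the following are equivalent.*

(a) *The class of all admissible processes has the transfer property.*

(b) *The class of admissible β-mixing processes has the transfer property.*

(c) *The series condition holds.*

*If $Z$ is a Polish space with its Borel σ-field, they are also equivalent to:*

(d) *There are a probability measure $\lambda$ on $\Theta_0$ and measurable functions $r_t:Z\to[0,\infty]$ with $\sum_tP_tr_t<\infty$, such that every nonrandom sequence $(z_t)$ with $\sum_tr_t(z_t)<\infty$ and $R_n\to0$ $\lambda$-a.e. satisfies $\|R_n\|\to0$.*

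*Each of* (c) *and* (d) *implies* (a) *without Assumption 2.2. If* (c) *fails under Assumptions 2.1 and 2.2, some admissible β-mixing process satisfies the strong pointwise laws while $\limsup_n\|R_n\|$ is a.s. bounded below by a positive constant.*

The hypotheses of Theorem 4.5 of PP, other than the laws of large numbers, involve only $(s_t,P_t)$, and they include Assumption 2.2(a). Hence, under Assumptions 2.1 and 2.2(b), the strong local laws in that theorem can be replaced by strong pointwise laws exactly when the series condition holds. When it does hold, their total boundedness, domination and equicontinuity hypotheses are not needed for the strong ULLN.

The substance of Theorem 3.1 is necessity. The pointwise laws may involve uncountably many null sets, and the joint distribution is unrestricted. Nevertheless, if the implication is always true, then it follows from the Borel–Cantelli lemma and from Fubini's theorem for one fixed measure $\lambda$. Necessity refers to the whole class of processes. An individual process may of course obey the strong ULLN when the series condition fails.

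Part (b) shows that mixing without a rate does not help. The next theorem determines how much a rate helps when the summands are bounded. Let
$$v_t(z,\theta',\delta)=\sup_{\rho(\theta,\theta')<\delta}|s_t(z,\theta)-s_t(z,\theta')|,$$
and consider the first-moment equicontinuity condition
$$\sup_{\theta'\in\Theta}\ \limsup_n\ n^{-1}\sum_{t=1}^nP_tv_t(\cdot,\theta',\delta)\to0\quad\text{as }\delta\to0.\tag{3.1}$$
PP call this condition UACL$_1$EC and verify it under the hypotheses of their Theorem 4.5.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2(b) and condition (3.1) hold. Let $\Theta$ be totally bounded and the $s_t$ uniformly bounded. Let $b:\mathbb N\to(0,1]$ be nonincreasing, with $m^{1/2}b(m)$ nondecreasing. Then the admissible processes with $\beta(m)\le b(m)$ for all $m$ have the transfer property if and only if for every $\varepsilon>0$ there are $\lambda$ and $\eta$ with*
$$\sum_j\big(b(2^j)\wedge c_j(\varepsilon,\lambda,\eta)\big)<\infty.\tag{3.2}$$

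*Remark 3.1.* If $\sum_mb(m)/m<\infty$, then (3.2) is automatic. This is the familiar range in which bounded mixing sequences obey the strong law; cp. Berbee (1987). The theorem is of interest for slower rates, such as $b(m)=1/\log(m+8)$.

## 4. Time-invariant summands

### 4.1. ULLNs based on linear equicontinuity

If the same function and the same marginals can recur indefinitely, the series disappears from the criterion. Convexity then allows the integral of an absolute value in the definition of $B_j$ to be replaced by finitely many linear functionals. The resulting condition involves one observation at a time.

**Theorem 4.1.** *Let $s_t\equiv s$ and let $\mathcal P$ be a nonempty convex set of laws. Suppose Assumptions 2.1 and 2.2(b) hold for each $P\in\mathcal P$, with common sets $T_k$, and that $\sup_{P\in\mathcal P}P(d\mathbf 1(d>K))\to0$ as $K\to\infty$. Then the following are equivalent.*

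(a) *The processes with all marginals in $\mathcal P$ have the transfer property.*

(b) *The β-mixing processes with all marginals in $\mathcal P$ have the transfer property.*

(c) *$s$ is LEC over $\mathcal P$.*

*If $s$ is bounded, the equivalence persists when* (b) *is restricted to processes with $\beta(m)\le b(m)$ for all $m$, where $b:\mathbb N\to(0,1]$ is any nonincreasing function with $\sum_mb(m)/m=\infty$.*

*Under Assumption 2.1 alone,* (c) *gives the transfer property for all processes whose averaged marginals $\bar P_n=n^{-1}\sum_{t\le n}P_t$ lie in $\mathcal P$.*

The choice $\mathcal P=\{P\}$ covers identically distributed data. The divergence of $\sum b(m)/m$ cannot be dropped. If that series converges, inequality (A.4) below gives the strong ULLN for all bounded summands that satisfy (3.1) on a totally bounded $\Theta$, whether or not they are LEC.

### 4.2. Two classes of econometric functions

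In this subsection $\Theta_0=\Theta$ is compact. We first consider bounded single-index functions.

**Corollary 4.2.** *Let $Y$ be a compact metric space, let $z=(y,x)\in Y\times\mathbb R^p$, and let $\Theta\subset\mathbb R^p$ have $0$ as an interior point. Let $s(z,\theta)=G(y,\theta^\top x)$, where $G$ is a continuous real function on $Y\times[-\infty,\infty]$ and no $G(y,\cdot)$ is constant. Put*
$$\Delta(y)=\tfrac12\big[G(y,\infty)+G(y,-\infty)\big]-G(y,0).$$
*The processes with tight averaged marginals have the transfer property if and only if $\Delta>0$ on all of $Y$ or $\Delta<0$ on all of $Y$. Otherwise there is an identically distributed β-mixing counterexample.*

*If $G(y,v)=F(v)$ for a continuous distribution function with $F(v)+F(-v)=1$, such a counterexample exists with $x_t\sim N(0,I)$.*

Every case in this corollary satisfies the hypotheses of Theorem 4.5 of PP, so those hypotheses cannot distinguish between them. The transfer property fails for the logit and probit links, where $\Delta=0$. It holds for the complementary log-log link, where $\Delta=e^{-1}-\frac12$. It also holds for the logit and probit least squares criteria $(y-F(\theta^\top x))^2$ with $y\in\{0,1\}$, where $\Delta=\frac14$. The positive statements require no moments of the regressors.

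Next we consider moment functions with a multiplicative error.

**Corollary 4.3.** *Let $z=(u,x)$ have law $P=N(0,1)\otimes\pi$, where $\pi$ has full support on a compact metric space. Let $s(z,\theta)=u\,g(x,\theta)$ with $g$ jointly continuous. The processes with all marginals equal to $P$ have the transfer property if and only if the functions $g(x,\cdot)$ span a finite-dimensional space.*

This is reminiscent of the theorem of Dvoretzky and Rogers (1950) on unconditionally convergent series. For instance, the transfer property fails for $u\exp(\theta x)$ with $\theta\in[0,1]$ and $x$ uniform on $[0,1]$. This function has a Lipschitz bound with finite moments of all orders. Hence the almost sure boundedness of averaged Lipschitz bounds, condition (2.7c) of PP, cannot be replaced by boundedness of their moments.

## 5. Counter examples

All three examples satisfy the hypotheses that Theorem 4.5 of PP places on the functions and marginals.

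*Example 1: The speed at which the marginals settle matters.* Let $\Theta_0=\Theta=[0,1]$, $Z=\{0,1,\dots\}$, and $s(z,\theta)=f(z\theta)$ with $f(v)=\max(0,1-|v-1|)$. For $t\in I_j$ let $z_t$ equal $j+1$ with probability $p_j$ and $0$ otherwise, where $p_j\to0$. Then
$$X_t(z_t,\theta)=\big(\mathbf 1(z_t\ne0)-p_j\big)f((j+1)\theta).$$
So $M_j(\theta)\le f((j+1)\theta)\to0$, and the integral constraint in $B_j$ is eventually void.

For $0<\varepsilon<1$ and large $j$ we have $p_j\le c_j\le p_j/\varepsilon$. The lower bound comes from making all observations in the block equal. The upper bound is Markov's inequality for the fraction of nonzero observations. Thus the transfer property holds iff $\sum p_j<\infty$. Under a rate $b$ as in Theorem 3.2, it holds iff $\sum(b(2^j)\wedge p_j)<\infty$. Since $P_t\to\delta_0$ in total variation in every case, the limit points of the marginals do not decide the question. ∎

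*Example 2: A dense set of parameter values may not suffice.* Let $\Theta=[-1,1]$, $s(z,\theta)=\cos(\theta z)$, and $\mathcal P=\{N(0,1)\}$. If $\Theta_0=\Theta$, then $s$ is LEC. This follows from Lemma A.3 with Lévy's truncation function $u(z)=2(1-\sin(\tau z)/(\tau z))$ and $\tau$ small.

Now let $\Theta_0$ be countable. By simultaneous Diophantine approximation there are integers $m_n\to\infty$ with $\cos(m_n\theta)\to1$ for all $\theta\in\Theta_0$. Let $Q_n$ be the standard normal law conditioned on $[-n,n]$ and then shifted by $m_n$. The corresponding element of $\mathcal H$ is
$$h_n(\theta)=(\cos(m_n\theta)-1)e^{-\theta^2/2}+o(1),$$
uniformly in $\theta$. It tends to zero on $\Theta_0$, while $\|h_n\|\to2$. By Remark 2.2(ii) and Theorem 4.1, the transfer property fails for every countable $\Theta_0$. In particular, Definition 2.2 cannot be restricted to discrete measures. ∎

*Example 3: A deterministic convergence theorem does not suffice.* Let $Z=\mathbb Z\setminus\{0\}$, let $\Theta_0=\Theta=\{-1,1\}^{\mathbb N}$ with the product topology, and let $s(\pm k,\theta)=\pm\theta_k$. Let $P$ be symmetric with full support. Every $R_n$ has the form $\sum_ka_k\theta_k$, with norm $\sum_k|a_k|$. By Schur's theorem, a sequence of such functions that tends to zero at every $\theta$ does so uniformly.

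However, $\mathcal H$ contains every such function with finitely supported $a$ and $\sum|a_k|=1$. One of these is annihilated by any given $w_1,\dots,w_N$, so (2.3) fails for $\varepsilon<1$. Hence the transfer property fails, solely because the null sets may depend on $\theta$. ∎

## Appendix

We use two published results.

*Minimax theorem* [Fan (1953)]. Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space and $\mathcal Y$ a nonempty convex set. Let $f:\mathcal X\times\mathcal Y\to\mathbb R$ be affine in each variable and continuous in the first. Then $\min_x\sup_yf=\sup_y\min_xf$. Applied to $-f$, this gives $\max_x\inf_yf=\inf_y\max_xf$.

*Marginal duality* [Kellerer (1984)]. Let $Z$ be Polish, $P_1,\dots,P_n$ Borel laws, and $B\subseteq Z^n$ a Borel set. The supremum of $\pi(B)$ over laws with these marginals equals the infimum of $\sum_tP_tr_t$ over integrable Borel functions with $\sum_tr_t(z_t)\ge\mathbf 1_B$ everywhere. Such functions satisfy $\sum_t\inf r_t\ge0$, so by moving constants among them we may take them nonnegative.

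We also use the following consequence of Fubini's theorem. If the strong pointwise laws hold and $\mu$ is a finite measure on $\Theta_0$, then almost surely $R_n\to0$ $\mu$-a.e. By (2.1) and bounded convergence,
$$\int(|R_n|\wedge1)\,d\mu\to0\quad\text{and}\quad\int(M_j\wedge1)\,d\mu\to0\quad\text{a.s.}\tag{A.1}$$

**Lemma A.1.** *Let Assumptions 2.1 and 2.2 hold. Let $\varepsilon>0$ and $a_j\in[0,1]$ satisfy $\sum_j(a_j\wedge c_j(\varepsilon,\lambda,\eta))=\infty$ for all $\lambda$ and $\eta$. Then there is an admissible β-mixing process that satisfies the strong pointwise laws and has $\limsup_n\|R_n\|\ge\varepsilon/3$ a.s. If the $s_t$ are uniformly bounded, it can be chosen with $\beta(m)\le\sup\{a_j:2^j>m\}$.*

*Proof. Step 1: rare deviations that each fixed parameter misses.* We proceed in stages $k=1,2,\dots$, starting from $J_1=0$. Put $\kappa_k=1/(4k)$. Let $\mathcal N_k$ be the set of families $\nu=(\nu_j)_{j\ge J_k}$ of finite measures on $Z^{I_j}$, only finitely many of them nonzero, such that:

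- $\nu_j$ is concentrated on $\{\|M_j\|>\varepsilon\}$;
- its marginals satisfy $\nu_j^t\le\kappa_kP_t$ for $t\in I_j$;
- the total masses satisfy $|\nu_j|\le\kappa_ka_j$ and $\sum_j|\nu_j|=1$.

This set is convex. For $\nu\in\mathcal N_k$ put
$$F_\nu(\theta)=\sum_j\int(M_j(\theta)\wedge1)\,d\nu_j.$$
The difference $|F_\nu(\theta)-F_\nu(\theta')|$ is bounded by a finite sum of terms $P_t|X_t(\cdot,\theta)-X_t(\cdot,\theta')|$. So $F_\nu$ is continuous on $T_k$, by Assumption 2.2(b) and dominated convergence.

Let $\lambda$ be a probability measure on $T_k$, and form $B_j$ and $c_j$ with $\eta=2^{-k}$. Whenever $c_j>0$, choose a law $\pi_j$ with marginals $P_t$ and $\pi_j(B_j)\ge c_j/2$. Restrict it to $B_j$ and rescale it to mass $\kappa_k(a_j\wedge c_j)/2$. The scale factor is at most $\kappa_k$, and the masses have infinite sum over $j\ge J_k$. Keeping finitely many of these measures and reducing the last one, we obtain $\nu\in\mathcal N_k$ with $\int F_\nu\,d\lambda\le2^{-k}$.

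The probability measures on $T_k$ form a weakly compact convex set. The minimax theorem therefore gives one $\nu\in\mathcal N_k$ with $\max_{T_k}F_\nu\le2^{1-k}$. Choose $J_{k+1}$ beyond its last nonzero component, and keep its components for $J_k\le j<J_{k+1}$.

Write $\kappa(j)=\kappa_k$ for these $j$, and $p_j=|\nu_j|$. All stages together give
$$\sum_jp_j=\infty,\qquad\sum_j\int(M_j(\theta)\wedge1)\,d\nu_j<\infty\quad\text{for every }\theta\in\Theta_0.\tag{A.2}$$
Moreover $p_j\le\kappa(j)a_j\le1/4$ and $\kappa(j)\to0$.

*Step 2: restoring the marginals.* For $t\in I_j$ put
$$P_t'=\frac{P_t-\nu_j^t}{1-p_j}\le2P_t,\qquad\pi_j'=\bigotimes_{t\in I_j}P_t'.$$
Then $\nu_j+(1-p_j)\pi_j'$ has marginals $P_t$.

Let $e_t=d_t+P_td_t$, so that $|X_t|\le e_t$. Since $P_tX_t=0$, and the Cesàro means of $P_te_t$ are bounded by Assumption 2.2(a),
$$D_j:=2^{-j}\sum_{t\in I_j}\|P_t'X_t\|\le2\kappa(j)\,2^{-j}\sum_{t\in I_j}P_te_t\to0.$$

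Let $L_j=L2^{j/4}$, where $L$ is a positive bound for all $e_t$ in the uniformly bounded case and $L=1$ otherwise. Put
$$Y_j=2^{-j}\sum_{t\in I_j}e_t(z_t)\mathbf 1(e_t(z_t)>L_j),\qquad\delta_j=\int Y_j\,d\pi_j'.$$
We have $e_t\mathbf 1(e_t>K)\le2(d_t-K/4)^++2(P_td_t-K/4)^+$. By Jensen's inequality the $P_t$-mean of the right side is at most $4P_t(d_t-K/4)^+$. Hence $\delta_j\to0$ by Assumption 2.2(a). Let $G_j=\{Y_j\le\sqrt{\delta_j}\}$. Markov's inequality gives $\gamma_j:=\pi_j'(G_j^c)\to0$.

Let $X_t^*=X_t\mathbf 1(e_t\le L_j)$. Define $N_j(\theta)$ like $M_j(\theta)$, with $X_t^*-P_t'X_t^*$ in place of $X_t$. The triangle inequality and Doob's inequality give
$$M_j(\theta)\le N_j(\theta)+Y_j+\delta_j+D_j,\qquad\int N_j(\theta)^2\,d\pi_j'\le4L^22^{-j/2}.\tag{A.3}$$

*Step 3: the process.* Take the following mutually independent variables: $U$ uniform on $(0,1)$; Bernoulli variables $\xi_j$ with means $p_j$; and vectors $A_j,A_j',A_j''$ with laws $\nu_j/p_j$, $\pi_j'(\cdot\mid G_j)$ and $\pi_j'(\cdot\mid G_j^c)$. A law that is undefined is chosen arbitrarily. Set
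$$(z_t)_{t\in I_j}=\begin{cases}A_j&\text{if }\xi_j=1,\\A_j'&\text{if }\xi_j=0,\ U>\gamma_j,\\A_j''&\text{if }\xi_j=0,\ U\le\gamma_j.\end{cases}$$
Block $j$ has law $\nu_j+(1-p_j)\pi_j'$, so the process is admissible. As in Skorokhod's representation, the common variable $U$ ensures that the third case occurs only finitely often. Thus $(1-\xi_j)Y_j\to0$ a.s.

Fix $\theta\in\Theta_0$. By (A.2) and (A.3), the variables $\xi_j(M_j(\theta)\wedge1)$ and $(1-\xi_j)N_j(\theta)^2$ have summable expectations, so they tend to zero a.s. By (A.3), $M_j(\theta)\to0$ a.s., and the strong pointwise laws follow from (2.1).

On the other hand, the second Borel–Cantelli lemma shows that a.s. $\xi_j=1$, and hence $\|M_j\|>\varepsilon$, infinitely often. By (2.1), $\limsup_n\|R_n\|\ge\varepsilon/3$ a.s.

*Step 4: mixing.* Fix $t$ and $m$, let $t+m\in I_j$, and put $\gamma_j^*=\sup_{i\ge j}\gamma_i$. Modify the process by using $A_j'$ in block $j$, and by replacing $A_i''$ with $A_i'$ in all later blocks. The process changes with probability at most $p_j+\gamma_j^*$. After the modification, the parts before, in, and after block $j$ are independent.

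Now replace the law of the middle part by the product measure $\pi_j'$. This costs at most $\gamma_j$ in total variation, and makes the observations up to $t$ independent of those from $t+m$ on. So the original law of past and future is within $p_j+2\gamma_j^*$ of a product measure. It is therefore within $3(p_j+2\gamma_j^*)$ of the product of its own marginals. Since $2^{j+1}>m$, we get $\beta(m)\to0$.

In the bounded case all $\gamma_j$ vanish and the blocks are independent. Past and future can then be dependent only if $t$ and $t+m$ lie in the same block $I_j$, which requires $2^j>m$. In that event the bound is $3p_j\le a_j$. ∎

*Proof of Theorem 3.1.* Assume (c), fix $\varepsilon$, and take the corresponding $\lambda$ and $\eta$. For any admissible process, the Borel–Cantelli lemma shows that a.s. only finitely many $B_j$ occur. If the strong pointwise laws hold, (A.1) then gives $\|M_j\|\le\varepsilon$ eventually, a.s. Letting $\varepsilon=1/k$ and using (2.1) proves (a). Clearly (a) implies (b). Lemma A.1 with $a_j=1$ shows that (b) implies (c), and gives the last assertion of the theorem.

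Let $Z$ be Polish and assume (c). For $\varepsilon=1/k$ take $\lambda_k,\eta_k$ from the series condition, with associated $B_j^k$ and $c_j^k$. Marginal duality gives $r_t^k\ge0$ with
$$\sum_{t\in I_j}r_t^k(z_t)\ge1\ \text{ on }B_j^k,\qquad\sum_{t\in I_j}P_tr_t^k\le c_j^k+2^{-j}.$$
Put $\lambda=\sum_k2^{-k}\lambda_k$ and $r_t=\sum_k\alpha_kr_t^k$, with $\alpha_k>0$ so small that $\sum_tP_tr_t<\infty$. For each $k$, a sequence with $\sum_tr_t(z_t)<\infty$ falls in $B_j^k$ for only finitely many $j$. If also $R_n\to0$ $\lambda$-a.e., then $\int(M_j\wedge1)\,d\lambda_k\to0$, so $\|M_j\|\le1/k$ eventually. This proves (d).

Finally, assume (d). If an admissible process obeys the strong pointwise laws, almost all its paths meet both requirements in (d), by monotone convergence and Fubini's theorem. So (a) holds. ∎

*Proof of Theorem 3.2.* Necessity is Lemma A.1 with $a_j=b(2^j)$.

For sufficiency fix $\varepsilon>0$. By (3.1) and total boundedness, there are $\delta>0$ and finitely many open $\delta$-balls covering $\Theta$, with centers $\theta_i$, such that
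$$2^{-j}\sum_{t\in I_j}P_tv_t(\cdot,\theta_i,\delta)\le\varepsilon/8$$
for all $i$ and all large $j$. Let $V_{ji}$ be the centered average of $v_t(z_t,\theta_i,\delta)$ over $I_j$. Then
$$\|M_j\|\le\max_i\big(M_j(\theta_i)+V_{ji}\big)+\varepsilon/4.$$
Since the summands are bounded, the maximum defining $M_j(\theta_i)$ is within $\varepsilon/4$ of its maximum over a grid in $I_j$ whose size is bounded in $j$.

Hence $\|M_j\|>\varepsilon$ forces one of a bounded number of variables to exceed $\varepsilon/4$ in absolute value. Each is $2^{-j}$ times a sum of at most $2^j$ centered, uniformly bounded functions of the individual $z_t$. Their covariances at lag $m$ are at most a constant times $\beta(m)$. Chebyshev's inequality gives, for large $j$,
$$\Pr(\|M_j\|>\varepsilon)\le C2^{-j}\Big(1+\sum_{m\le2^j}\beta(m)\Big).\tag{A.4}$$

Monotonicity of $m^{1/2}b(m)$ gives $\sum_{m\le n}b(m)\le2nb(n)$ and $nb(n)\ge b(1)$. So the right side of (A.4) is at most $C'b(2^j)$. It follows that $\Pr(B_j)\le(C'b(2^j))\wedge c_j$, which is summable by (3.2). The argument ends as in the first paragraph of the preceding proof. ∎

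**Lemma A.2.** *Let $\mathcal H$ be a convex set of bounded Borel functions on $\Theta$ that contains $0$. Suppose that for every $\varepsilon>0$ there is a probability measure $\lambda_\varepsilon$ on $\Theta_0$ with*
$$\inf\Big\{\int|h|\,d\lambda_\varepsilon:\ h\in\mathcal H,\ \|h\|=\varepsilon\Big\}>0,$$
*where $\inf\emptyset=\infty$. Then for every $\varepsilon>0$ there are finite signed measures $w_1,\dots,w_N$ on $\Theta_0$ for which (2.3) holds.*

*Proof.* Put $\lambda=\sum_k2^{-k}\lambda_{1/k}$. If $h\in\mathcal H$ and $\|h\|\ge1/k$, then $h/(k\|h\|)\in\mathcal H$. Therefore
$$\gamma(\varepsilon):=\inf\Big\{\int|h|\,d\lambda:\ h\in\mathcal H,\ \|h\|\ge\varepsilon\Big\}>0\quad\text{for every }\varepsilon>0.$$
Fix $\varepsilon$ and let $\mathcal A=\{h\in\mathcal H:\|h\|=\varepsilon\}$. If $\mathcal A$ is empty, all $h\in\mathcal H$ have norm below $\varepsilon$ and there is nothing to prove. Otherwise we claim that there are $N$ and $h_1,\dots,h_N\in\mathcal A$ with
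$$\max_{i\le N}\Big|\int hh_i\,d\lambda\Big|>1/N\quad\text{for all }h\in\mathcal A.\tag{A.5}$$

If not, we can choose inductively $h_n\in\mathcal A$ with $|\int h_{n+1}h_i\,d\lambda|\le1/n$ for $i\le n$. The reverse Fatou lemma gives $\int\limsup_n|h_n|\,d\lambda\ge\gamma(\varepsilon)$. So there are a point $\theta$, a sign $\sigma$, and indices $n_1<n_2<\cdots$ with $\sigma h_{n_l}(\theta)>\gamma(\varepsilon)/2$ for all $l$.

The averages $\bar h_L=L^{-1}\sum_{l\le L}h_{n_l}$ belong to $\mathcal H$ and have norm greater than $\gamma(\varepsilon)/2$. But since $n_l\ge l$,
$$\int\bar h_L^2\,d\lambda\le L^{-2}\Big(L\varepsilon^2+2\sum_{l=2}^L\frac{l-1}{n_l-1}\Big)\le\frac{\varepsilon^2+2}{L}\to0.$$
This contradicts $\gamma(\gamma(\varepsilon)/2)>0$ and proves (A.5).

Let $dw_i=N\varepsilon h_i\,d\lambda$. If $h\in\mathcal H$ and $\|h\|>\varepsilon$, then (A.5) applied to $\varepsilon h/\|h\|$ gives $\max_i|\int h\,dw_i|>\|h\|$. So (2.3) holds. ∎

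*Proof of Theorem 4.1.* Assume (c) and $\bar P_n\in\mathcal P$ for all $n$. For $t\le n$ we have $P_t\ll\bar P_n$. So (2.2), with $P=\bar P_n$, holds a.s. at $z_1,\dots,z_n$, simultaneously for both signs and all $\theta\in\Theta_1$. Averaging over $t$ gives
$$\|R_n\|\le\varepsilon+\int|R_n|\,d\mu\quad\text{a.s.},\qquad\mu=\sum_i|w_i|.$$
Dividing by $\max(1,\|R_n\|)$ yields $\|R_n\|\wedge1\le\varepsilon+\int(|R_n|\wedge1)\,d\mu$. By (A.1), this proves (a) and the last assertion. Clearly (a) implies (b).

Assume (b), and put $a_j=1$. In the version with a rate, put $a_j=b(2^j)$ instead. In both cases $\sum a_j=\infty$. The set $\mathcal H$ of Remark 2.2(ii) contains $0$, is convex because $\mathcal P$ is, and consists of functions continuous on each $T_k$. We show that it satisfies the hypothesis of Lemma A.2.

Suppose not. Then for some $\varepsilon>0$ the set $\mathcal A=\{h\in\mathcal H:\|h\|=2\varepsilon\}$ has $\inf_{\mathcal A}\int|h|\,d\lambda=0$ for every $\lambda$. Since each $C(T_k)$ is separable, there is a sequence $h_i\in\mathcal A$ that is dense in $\mathcal A$ for uniform convergence on each $T_k$. As $\mathcal A$ is uniformly bounded and $\lambda(T_k)\to1$,
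$$\inf_i\int|h_i|\,d\lambda=0\quad\text{for every probability measure }\lambda\text{ on }\Theta_0.$$
Write $h_i=(Q^i-P^i)s$, with $P^i\in\mathcal P$, $Q^i\le C_iP^i$ and $C_i>1$.

Cut the block indices into consecutive finite stretches, on each of which the $a_j$ sum to at least 1. Assign every $i$ to infinitely many stretches. This defines $i(j)$ with $\sum_{j:i(j)=i}a_j=\infty$ for each $i$. Set $P_t=P^{i(j)}$ for $t\in I_j$. These marginals satisfy Assumption 2.2.

Given $\lambda$ and $\eta$, choose $i$ with $\int|h_i|\,d\lambda<\eta$. Write $P^i=C_i^{-1}Q^i+(1-C_i^{-1})\tilde Q^i$, where $\tilde Q^i$ is a law. The corresponding mixture of two product measures shows that
$$c_j(\varepsilon,\lambda,\eta)\ge C_i^{-1}(Q^i)^{\otimes I_j}(B_j)\quad\text{whenever }i(j)=i.$$
Under $(Q^i)^{\otimes I_j}$, the strong law for i.i.d. variables gives $M_j(\theta)\to|h_i(\theta)|$ in probability for each $\theta$, as $j\to\infty$ along these indices. Since $\|h_i\|=2\varepsilon$, the event $\|M_j\|>\varepsilon$ has probability tending to one. By bounded convergence, $\int(M_j\wedge1)\,d\lambda$ converges in mean to $\int(|h_i|\wedge1)\,d\lambda<\eta$.

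Hence $c_j\ge1/(2C_i)$ for all large $j$ with $i(j)=i$, and so $\sum_j(a_j\wedge c_j)=\infty$. Lemma A.1 now contradicts (b).

Lemma A.2 therefore gives (2.3) for every $\varepsilon$. Fix $P$, $\theta$ and $\sigma$. For $a\in[-1,1]^N$ and laws $Q$ with bounded density with respect to $P$, put
$$f(a,Q)=\int\Big[\sigma s_P(z,\theta)-\sum_ia_i\int s_P(z,\vartheta)\,w_i(d\vartheta)\Big]Q(dz).$$
By Fubini's theorem and (2.3), $\min_af(a,Q)\le\varepsilon$ for every $Q$. The minimax theorem gives one $a$ with $f(a,Q)\le\varepsilon$ for all $Q$. Taking $Q=P(\cdot\mid A)$ for arbitrary $A$ with $P(A)>0$ yields (2.2). ∎

**Lemma A.3.** *Let $\Theta_0=\Theta$ be compact and $|s|\le D$. Suppose that for every $\eta>0$ there are a constant $c$ and a finite signed measure $w$ on $\Theta$ such that $u(z)=c+\int s(z,\vartheta)\,w(d\vartheta)$ is nonnegative, $\sup_{P\in\mathcal P}Pu\le\eta$, and $\{s(z,\cdot):u(z)<1\}$ is equicontinuous. Then $s$ is LEC over $\mathcal P$.*

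*Proof.* There are finitely many points $\theta_l$ such that, for each $\theta$, some $l$ satisfies $|s(z,\theta)-s(z,\theta_l)|\le\eta+2Du(z)$ for all $z$. Since $u-Pu=\int s_P\,dw$, centering gives
$$\sigma s_P(z,\theta)\le\sigma s_P(z,\theta_l)+2D\int s_P(z,\vartheta)\,w(d\vartheta)+(2+4D)\eta.$$
This is (2.2), with the measures $\delta_{\theta_l}$ and $2Dw$. ∎

*Proof of Corollary 4.2.* Suppose $\Delta$ has a strict constant sign. Multiplying $G$ by a constant, we may assume $\Delta\ge2$. Let $|G|\le D$, and let $\mathcal P$ be the convex hull of the averaged marginals, which is tight. With $\upsilon$ the uniform law on a ball in $\Theta$ centered at $0$, put
$$\psi(y,x)=\int G(y,\theta^\top x)\,\upsilon(d\theta)-G(y,0).$$
Then $|\psi|\le2D$, and $\psi$ depends on $x$ only through $|x|$. Uniformly in $y$, it tends to $0$ as $|x|\to0$ and to $\Delta(y)$ as $|x|\to\infty$.

Given $\eta>0$, choose $0<\alpha<\alpha'$ such that $|\psi|\le\eta$ for $|x|\le\alpha$ and $\psi\ge1$ for $|x|\ge\alpha'$. Choose $K\ge\alpha$ with $\sup_{P\in\mathcal P}P(|x|>K)\le\eta$, and an integer $N\ge1/\eta$. Put $\tau_i=(\alpha/K)(\alpha/\alpha')^i$ and
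$$u(y,x)=(1+2D)\eta+N^{-1}\sum_{i=1}^N\psi(y,\tau_ix).$$
Since $\tau_i\le1$, this function has the form required in Lemma A.3. For each $x$, at most one $i$ satisfies $\alpha<\tau_i|x|<\alpha'$, so $u\ge0$. Also $Pu\le(2+4D)\eta$ for $P\in\mathcal P$. Finally, $u<1$ implies $|x|<\alpha'/\tau_N$, and on that set the functions $s(z,\cdot)$ are equicontinuous. Lemma A.3 and Theorem 4.1 give the transfer property.

In the remaining case there is a law $\pi$ on $Y$, supported on at most two points, with $\int\Delta\,d\pi=0$. Let $y_1$ be an atom of $\pi$, let $g_0=\int G(y,0)\,\pi(dy)$, and let $e$ be the first unit vector. Define a law $Q_n$ as follows. Draw $y$ from $\pi$. With probability $\frac12$ let $x=-ne$. With probability $\frac12$ let $x=n^2e$ if $y=y_1$, and $x=ne$ otherwise. Then add to $x$ an independent vector that is uniform on the ball of radius $1/n$. This last step changes $Q_ns$ by $o(1)$, uniformly in $\theta$.

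We have $Q_ns(\theta)\to g_0$ for every $\theta$. This is immediate if $\theta^\top e=0$, and follows from $\int\Delta\,d\pi=0$ otherwise. Choose a real $v$ with $G(y_1,v)\ne G(y_1,0)$. Then
$$Q_ns(vn^{-2}e)-g_0\to\tfrac12\pi(\{y_1\})\big[G(y_1,v)-G(y_1,0)\big]\ne0,$$
so the convergence is not uniform.

Take $P=\pi\otimes\frac12(\delta_0+N(0,I))$. The law $\frac12(Q_n+\pi\otimes N(0,I))$ has bounded density with respect to $P$, so $\frac12(Q_ns-g_0)\in\mathcal H$ for $\mathcal P=\{P\}$. Remark 2.2(ii) and Theorem 4.1 give the counterexample. For a symmetric link take $P=\pi\otimes N(0,I)$. Then $Ps\equiv\frac12=g_0$, so $Q_ns-g_0\in\mathcal H$, and the same argument applies. ∎

*Proof of Corollary 4.3.* Suppose the span is finite-dimensional. Finitely many evaluation functionals then form a basis of its dual. Hence $g(x,\theta)=\sum_{i\le N}k_i(\theta)g(x,\theta_i)$, and the coefficients $k_i$ are bounded because evaluation functionals have norm at most 1. So (2.2) holds with suitable multiples of the $\delta_{\theta_i}$, and Theorem 4.1 applies.

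Conversely, the transfer property gives (2.3) by Theorem 4.1. For bounded measurable $\varphi$, let $Q$ be the law under which $x\sim\pi$ and $u$ is conditionally uniform on $[\varphi(x)-1,\varphi(x)+1]$. It has bounded density with respect to $P$, and $Ps=0$. Thus $\mathcal H$ contains the linear space
$$E=\Big\{\int\varphi(x)g(x,\cdot)\,\pi(dx):\ \varphi\text{ bounded and measurable}\Big\}.$$
If $h\in E$ is annihilated by $w_1,\dots,w_N$, then (2.3) applied to all multiples of $h$ gives $h=0$. Hence $\dim E\le N$, and $E$ is closed. Averaging over shrinking balls shows that each $g(x,\cdot)$ is a uniform limit of elements of $E$, and so belongs to $E$. ∎
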